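# Optimal Dimension Dependence of Momentum-Free Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a strongly log-concave distribution can be sampled by algorithms that move, at each step, within the span of the current point, its gradient and one fresh Gaussian vector. The coefficients may be arbitrary and may use complete knowledge of the target. If they are chosen before the noise is seen, as in Langevin Monte Carlo (LMC), the optimal number of steps in 2-Wasserstein distance is $\widetilde\Theta(\sqrt d)$. If they may depend on the noise, as in Metropolized and slice samplers, it is $\widetilde\Theta(d^{1/3})$. Kinetic Langevin methods need only $\widetilde O(d^{1/4})$ steps, so momentum improves on every sampler in this class. We also show that LMC with the best schedule of step sizes and temperatures, long steps included, needs $\Theta(\kappa\sqrt d/\epsilon)$ steps. This is sharp in the condition number, dimension and accuracy jointly, and a warm start does not improve it.

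## 1 Introduction

Langevin Monte Carlo alternates a gradient step with an injection of Gaussian noise. Li, Zha and Tao (2022) proved that it reaches accuracy $\epsilon$ in 2-Wasserstein distance after $\widetilde O(\sqrt d/\epsilon)$ steps, under a growth condition on third derivatives. They also gave a Gaussian target on which no constant step size does better. Their bound equalled the one then known for kinetic LMC. They left open whether momentum accelerates LMC, and whether the dependence on $1/\epsilon$ can be made logarithmic, for instance by a warm start.

Upper bounds have since advanced. Pedrotti and Whalley (2026) removed the growth condition and obtained $\widetilde O(\kappa\sqrt d/\epsilon)$ for LMC. Chen et al. (2026a) obtained $\widetilde O(\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ for a discretization of kinetic Langevin dynamics. With unrestricted computation, $d^{o(1)}$ gradient queries suffice for well-conditioned targets at constant total variation accuracy (OpenAI, 2026).

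These results do not show that momentum is *needed*. The polynomial lower bounds we know of each treat a particular algorithm with a fixed step size (Li et al., 2022; Chewi et al., 2021; Lee et al., 2021; Wu et al., 2022; Chen et al., 2026a). Such bounds can be fragile. In optimization, a step-size schedule alone accelerates gradient descent (Young, 1953; Altschuler and Parrilo, 2025). In sampling, the Gaussian example of Li et al. is sampled exactly in two steps once the temperature may vary (Section 5). We therefore ask what the best momentum-free algorithm can do.

**Our contributions.**

1. *Lower bounds for the whole class* (Theorem 3.3). On one smooth target with condition number at most 3, every unadjusted momentum-free sampler needs $\Omega(\sqrt{d/\log d})$ steps, and every adjusted one needs $\Omega(d^{1/3})$. Steps may be negative, arbitrarily long, random and adaptive.

2. *A matching adjusted sampler* (Theorem 3.4). Langevin-type proposals with a different acceptance rule reach $\widetilde O(d^{1/3})$ on all well-conditioned targets, without higher-order smoothness. The exponent $1/3$, familiar from the scaling limit of Roberts and Rosenthal (1998), is thus the minimax exponent of the class. The worst-case exponent of the Metropolis-Adjusted Langevin Algorithm (MALA) from a warm start is $1/2$ (Chewi et al., 2021).

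3. *The exact mixing time of LMC* (Theorems 4.1 and 4.2). Over all temperature schedules and all step sizes up to $1/(2m)$, the optimum is $\Theta(\kappa\sqrt d/\epsilon)$, with no logarithmic gap. These steps can exceed the stability limit by a factor of order $\kappa$. The lower bound persists from a warm start.

Both lower bounds use a statistic that the continuous dynamics preserves up to a positive factor. Noise has almost no tendency to decrease it, while an Euler step can only increase it. Discretization errors therefore cannot cancel.

## 2 Preliminaries

**Notation.** The target is $\mu\propto e^{-f}$ on $\mathbb R^d$. We write $W_p$ for the $p$-Wasserstein distance and TV for total variation. A law $\nu$ has *accuracy* $\epsilon$ if $\sqrt m\,W_2(\nu,\mu)\le\epsilon$. The symbols $c,C,d_0$ denote positive universal constants that may change between occurrences. Tildes hide logarithmic factors.

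**A 1 (Smoothness and Strong Convexity).** $f\in\mathcal C^2$ and $mI\preccurlyeq\nabla^2f\preccurlyeq LI$, with $m>0$. We set $\kappa=L/m$.

If $x^\star$ is the minimizer, integration by parts gives $\mathbb E_\mu\|x-x^\star\|^2\le d/m$ and $\mathbb E_\mu\|\nabla f\|^2\le Ld$.

**Langevin Monte Carlo with a schedule.** A *schedule* is a deterministic sequence $(h_k,\sigma_k)$, and its iterates are
$$x_{k+1}=x_k-h_k\nabla f(x_k)+\sigma_k\xi_k, \tag{1}$$
with independent standard Gaussian vectors $\xi_k$. Ordinary LMC has $h_k=h$ and $\sigma_k^2=2h$. For $h\le1/L$ it contracts $W_2$ by the factor $1-mh$. By Theorem 1 of Pedrotti and Whalley (2026), its invariant law $\mu_h$ satisfies
$$W_2(\mu_h,\mu)\le 6Lh\sqrt{d/m}. \tag{2}$$

**Cutoffs.** Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Our potentials are smooth functions of one coordinate and two squared block norms. On bounded sets, the derivatives of such a function have operator norms bounded independently of the block dimensions.

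## 3 Dimension Dependence of Momentum-Free Samplers

In this section the minimizer is the origin.

**Definition 3.1.** Let $(\mathcal F_k)$ be a filtration. Let $\xi_k$ be a standard Gaussian vector that is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. A *momentum-free sampler* is a sequence
$$x_0=0,\qquad x_{k+1}=a_kx_k-h_k\nabla f(x_k)+\sigma_k\xi_k \tag{3}$$
with real random coefficients. It is *unadjusted* if $(a_k,h_k,\sigma_k)$ is $\mathcal F_k$-measurable, and *adjusted* if it is $\mathcal F_{k+1}$-measurable.

**Remark.** The coefficients may depend on the entire past, on extra randomness and on all of $f$. Computing them is free in our lower bounds. The only restriction is that no other vector enters the update. A Gaussian initialization costs one step.

We now describe the hard target. Let $d=2n$ and write $x=(y,w)\in\mathbb R^n\times\mathbb R^n$. For a small universal constant $\theta>0$, set
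$$f_1(x)=\tfrac12\|x\|^2-\theta n\,\Psi(x/\sqrt n),\qquad \Psi(x)=\chi(\|x\|^2)\,\chi\!\left(\frac{2\|w\|^2}{\|x\|^2}\right)\frac{w_1}{\|w\|}. \tag{4}$$
A typical sample has $\|w\|\approx\|y\|$, with $w$ tilted towards $e_1$ by a constant angle. A gradient step can turn $w$ only by moving along a tangent, which lengthens $w$ relative to $y$. Turning through a constant angle in $N$ steps lengthens it by a factor of at least $1+c/N$.

To make this precise, define
$$H_k(x)=\|w\|^2-\|y\|^2-\frac{w_1^2}{k+1},\qquad \delta_k(x)=\frac{\max\{-H_k(x),0\}}{\|x\|^2},\qquad \delta_k(0)=0.$$

**Lemma 3.2.** If $\delta_k(x)\le1/2$ and $p\in\mathrm{span}\{x,\nabla f_1(x)\}$, then $\delta_{k+1}(p)\le\delta_k(x)$.

A typical sample has $\delta_N\ge c/N$, and by the lemma only the noise can produce this. Unbiased noise contributes at most order $\sqrt{(\log d)/d}$. Noise that is selected after being seen contributes at most order $\sqrt{N/d}$. Comparing each with $1/N$ gives the two exponents.

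**Theorem 3.3 (Lower Bound of Mixing Time: General Case).** For every $d\ge d_0$ there is $f\in\mathcal C^\infty$ with $\frac12I\preccurlyeq\nabla^2f\preccurlyeq\frac32I$, $\nabla f(0)=0$ and $\|\nabla\Delta f(x)\|\le C\|x\|$, such that
$$\mathrm{TV}(\mathrm{Law}(x_N),\mu)\ge0.9\qquad\text{and}\qquad W_1(\mathrm{Law}(x_N),\mu)\ge c\sqrt d/N$$
in each of the following cases:

(i) the sampler is unadjusted and $1\le N\le c\sqrt{d/\log d}$;

(ii) the sampler is adjusted and $1\le N\le c\,d^{1/3}$.

**Remark (what's new).** It is well known in the study of normalized networks that gradient steps on a scale-invariant function increase the norm (Salimans and Kingma, 2016; Arora et al., 2019). We turn this into a sampling obstruction by adding the reference block $y$. The cutoff in (4) makes the target strongly log-concave while leaving the obstruction intact at every scale. The target satisfies both assumptions of Li et al. (2022).

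LMC matches (i) up to logarithms. The next result matches (ii).

**Theorem 3.4 (Upper Bound of Mixing Time: Adjusted Case).** Under A1, for every $\epsilon\in(0,1)$ there is an adjusted momentum-free sampler that reaches accuracy $\epsilon$ in at most
$$C_\kappa\,d^{1/3}\epsilon^{-2/3}\log^6(2d/\epsilon)$$
steps, where $C_\kappa$ depends only on $\kappa$. Each step uses at most the gradient at the current point and one further directional derivative.

The sampler proposes $x-b\nabla f(x)+\sigma\xi$ and accepts with probability
$$\min\{1,e^{\langle u,\xi\rangle-1}\},\qquad u=\frac b\sigma\Big(\nabla f(x)-\nabla f\big(x-\tau\nabla f(x)\big)\Big). \tag{5}$$
The parameters $(b,\sigma,\tau)$ are given in Appendix A.3. The rule shifts the mean of the noise so as to reproduce a midpoint gradient step. It does not enforce exact invariance at each step, which is the source of the $\sqrt d$ cost of MALA on rough targets.

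**Corollary 3.5 (Optimal Dimension Dependence).** Fix $\kappa\ge3$ and $\epsilon\in(0,1)$. Over targets satisfying A1, the optimal worst-case number of steps is $\widetilde\Theta(\sqrt d)$ for unadjusted momentum-free samplers and $\widetilde\Theta(d^{1/3})$ for adjusted ones.

This follows from Theorems 3.3 and 3.4 and from (2).

## 4 Non-Asymptotic Analysis of LMC with Arbitrary Schedules

For the iteration (1) we can also determine the dependence on $\kappa$ and $\epsilon$.

**Theorem 4.1 (Non-Asymptotic Error Lower Bound: LMC).** Let $\kappa\ge5$ and $d\ge d_0$. There is $f\in\mathcal C^\infty$ satisfying A1 such that the following holds for every $N\ge1$ and every schedule with $0\le h_k\le1/(2m)$.

(i) If $x_0$ is the minimizer, then
$$\sqrt m\,W_1(\mathrm{Law}(x_N),\mu)\ge c\sqrt d\,\min\{1,\kappa/N\}-Ce^{-cd}.$$

(ii) There is a law $\mu_0\le2\mu$, not depending on the schedule, such that if $x_0\sim\mu_0$, then
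$$\sqrt m\,W_1(\mathrm{Law}(x_N),\mu)\ge c\min\{1,\kappa\sqrt d/N\}-Ce^{-cd}.$$

Near its typical set, the target is a two-sided version of the funnel of Neal (2003). One slow coordinate stiffens one block and softens another, and the two blocks have different curvatures of order $L$. Discretization overheats them by different amounts, so no common temperature corrects both. The imbalance pushes the slow coordinate. Away from the typical set, an additional force pushes it in the same direction, so heating, cooling and long steps cannot undo the error.

**Theorem 4.2 (Optimal Mixing Time: LMC).** Let $\kappa\ge5$, $d\ge d_0$ and $e^{-cd}\le\epsilon\le c\sqrt d$. Consider schedules with $0\le h_k\le1/(2m)$, started at the minimizer. The least number of steps that guarantees accuracy $\epsilon$ for every $f$ satisfying A1 is
$$\Theta(\kappa\sqrt d/\epsilon).$$
For $\epsilon\le c$, the lower bound also holds from the warm start $\mu_0$.

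**Remark (more comparison).** Pedrotti and Whalley (2026) note that Gaussian targets require each of the factors $\kappa$ and $\sqrt d/\epsilon$ at constant step size. Gaussians do not require their product: the Gaussian bias is $O(h\sqrt{Ld})$, which is smaller than (2) by a factor $\sqrt\kappa$. Theorem 4.1 shows that (2) is sharp in all three parameters, up to an exponentially small term.

*Table 1: Number of steps under A1. Rows without $\kappa$ and $\epsilon$ treat them as fixed.*

| Algorithms | Bound | Source |
|---|---|---|
| LMC, constant step | $\widetilde\Omega(\sqrt d/\epsilon)$ | Li et al. (2022) |
| LMC, constant step | $\widetilde O(\kappa\sqrt d/\epsilon)$ | Pedrotti and Whalley (2026) |
| MALA, warm start | $\widetilde\Theta(\sqrt d)$ | Chewi et al. (2021) |
| Kinetic exponential midpoint | $\widetilde O(d^{1/4})$ | Chen et al. (2026a) |
| LMC, best schedule | $\Theta(\kappa\sqrt d/\epsilon)$ | Theorem 4.2 |
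| Best unadjusted momentum-free | $\widetilde\Theta(\sqrt d)$ | Corollary 3.5 |
| Best adjusted momentum-free | $\widetilde\Theta(d^{1/3})$ | Corollary 3.5 |

**Discussion.** The table answers both questions of Li et al. A kinetic method is polynomially faster in the worst case than every sampler of the form (3). No schedule in the stated range makes LMC logarithmic in $1/\epsilon$, even from a warm start.

Here "momentum" means any additional vector that enters the update. Multi-stage methods such as Heun's, methods that reuse noise, proximal steps and matrix preconditioners all lie outside Definition 3.1. Some restriction of this kind is unavoidable in view of the $d^{o(1)}$ upper bound.

## 5 Examples

LMC with decreasing, cyclical or norm-adaptive steps is unadjusted, as are its variants with scalar taming or annealing. MALA, random-walk Metropolis, hit-and-run, and the isotropic versions of preconditioned Crank–Nicolson and elliptical slice sampling are adjusted. A rejection is the choice $(a_k,h_k,\sigma_k)=(1,0,0)$.

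More generally, take any orthogonally equivariant Markov update that uses only $x$, $f(x)$ and $\nabla f(x)$. The component of its output orthogonal to $x$ and $\nabla f(x)$ has a uniformly distributed direction. That direction can be generated from $\xi_k$, so the update is an adjusted momentum-free step.

Finally, consider the Gaussian example of Li et al., whose Hessian has the two eigenvalues $m<L$. Run (1) from the minimizer with $\sigma_0^2=1/(m(1-m/L))$ and $h_1=\sigma_1^2=1/L$. Then $x_2$ has variances $1/m$ and $1/L$ on the two eigenspaces, so it is an exact sample. That example therefore gives no lower bound for schedules.

## 6 Conclusion

Without momentum, the optimal dimension exponent is $1/2$, and it falls to $1/3$ when the sampler may inspect its noise. For LMC, no tuning of steps and temperatures in the stated range improves on $\kappa\sqrt d/\epsilon$.

Three questions remain. (i) What is the optimal dependence on $\kappa$ and $\epsilon$ in the two adaptive classes? (ii) Does Theorem 4.2 extend to negative steps and to steps longer than $1/(2m)$? (iii) What is the optimal exponent when a fixed number of additional vectors may be stored?

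## A Proof of Results in Section 3

### A.1 Proof of Lemma 3.2

If $x=0$ then $p=0$. Otherwise $\delta_k(x)\le1/2$ gives $\|w\|^2\ge\|x\|^2/4$. At such a point the second cutoff in (4) equals one and has zero gradient. The gradient of the first cutoff is parallel to $x$, and the gradient of $w_1/\|w\|$ is orthogonal to $w$. Hence
$$p=\alpha x+(0,\tau),\qquad \alpha\in\mathbb R,\quad\tau\perp w.$$
By Cauchy–Schwarz,
$$\frac{(\alpha w_1+\tau_1)^2}{k+2}\le\frac{\alpha^2w_1^2}{k+1}+\|\tau\|^2.$$
Therefore
$$H_{k+1}(p)\ge\alpha^2H_k(x)\ge-\delta_k(x)\,\alpha^2\|x\|^2\ge-\delta_k(x)\|p\|^2.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3 (Lower Bound of Mixing Time: General Case)

Take $f=f_1$, whose regularity is checked in Lemma C.1. If $d$ is odd, add an independent standard Gaussian coordinate and apply the argument to the other coordinates.

Write $H_k(x)=x^\top M_kx$. Then $\|M_k\|\le1$ and $|\mathrm{tr}\,M_k|\le1$. Set
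$$r=\frac{\theta^2}{160(N+1)}.$$
When discussing step $k$, we abbreviate
$$p=a_kx_k-h_k\nabla f(x_k),\quad x'=p+\sigma\xi,\quad H=H_{k+1},\quad M=M_{k+1},\quad\delta=\delta_{k+1}.$$

**Adjusted samplers.** For $x_k=(y,w)$, let $E$ be the span of $(y,0)$, $(0,w)$ and $(0,e_1)$. This space is $\mathcal F_k$-measurable and contains both $p$ and $Mp$. Let $\mathrm{pr}_E$ be the orthogonal projection onto it, and put
$$\eta_k=\|\mathrm{pr}_E\xi\|/\|\xi\|,\qquad\zeta_k=|H(\xi)|/\|\xi\|^2.$$
The direction of $\xi$ is uniform and independent of $\|\xi\|$. Thus
$$\mathbb E\eta_k^2\le\frac3d,\qquad\mathbb E\zeta_k^2=\frac{2\,\mathrm{tr}\,M^2+(\mathrm{tr}\,M)^2}{d(d+2)}\le\frac2d.$$

Let $R^2=\|p\|^2+\sigma^2\|\xi\|^2$ and $t=\sigma^2\|\xi\|^2/R^2$. The case $R=0$ is trivial. Expanding the squares gives
$$-H(x')\le R^2\big[(1-t)\delta(p)+2\sqrt t\,\eta_k+t\zeta_k\big],\qquad R^2\le\|x'\|^2+2\sqrt t\,\eta_kR^2.$$
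Multiply the second inequality by $\delta(x')\le1$ and use the first. This yields
$$\delta(x')\le(1-t)\delta(p)+\sqrt t\,(4\eta_k+\zeta_k).$$
Since $(1-t)^2+t\le1$, Cauchy–Schwarz gives
$$\delta(x')^2\le\delta(p)^2+(4\eta_k+\zeta_k)^2.$$
On the event $\sum_{k<N}(4\eta_k+\zeta_k)^2\le r^2$, Lemma 3.2 and induction give $\delta_k(x_k)\le r$ for all $k\le N$. Each summand has mean at most $70/d$. By Markov's inequality,
$$\mathbb P(\delta_N(x_N)>r)\le\frac{70N}{dr^2}\le\frac{CN^3}d. \tag{6}$$

**Unadjusted samplers.** Condition on $\mathcal F_k$, which fixes $p$ and $\sigma$. Now put $R^2=\|p\|^2+d\sigma^2$ and $t=d\sigma^2/R^2$, again omitting the trivial case $R=0$. Define
$$Z=\frac{-H(x')}{\max\{\|x'\|^2,R^2/4\}},\qquad Y_0=\frac{\|x'\|^2}{R^2}-1,\qquad Y=\max\{Y_0,-3/4\}.$$
We have $|Z|\le1$. Moreover $Z$ is $8/R$-Lipschitz in $x'$, hence $8\sqrt{t/d}$-Lipschitz in $\xi$.

A direct computation gives $\mathbb EY_0=0$ and $\mathbb EY_0^2\le4t/d$. Since $0\le Y-Y_0\le Y_0^2$ and $|Y|\le|Y_0|$, both $|\mathbb EY|$ and $\mathrm{Var}\,Y$ are at most $4t/d$. The Gaussian Poincaré inequality now gives
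$$|\mathbb EZY|\le\sqrt{\mathrm{Var}Z\,\mathrm{Var}Y}+|\mathbb EY|\le20t/d.$$
As $Z(1+Y)=-H(x')/R^2$, it follows that
$$\mathbb EZ\le(1-t)\delta(p)+21t/d.$$
For $\lambda>0$ put $Q=(21\lambda+32\lambda^2)/d$. Gaussian concentration yields
$$\mathbb Ee^{\lambda Z}\le e^{(1-t)\lambda\delta(p)+tQ}\le e^{\lambda\delta(p)}+e^Q. \tag{7}$$

Let $B_k=\{\|x'\|\ge R/2\}$. On this event $\delta(x')=\max\{Z,0\}$. The norm $\|x'\|$ is $R/\sqrt d$-Lipschitz in $\xi$, and its mean is at least $R\sqrt{1-1/d}\ge3R/4$. Hence $\mathbb P(B_k^c)\le e^{-d/32}$.

Let $A_k$ be the event that $B_0,\dots,B_{k-1}$ hold and that $\delta_j(x_j)\le r$ for all $j\le k$. Let $S_k=(A_k\cap B_k)\setminus A_{k+1}$. By Lemma 3.2 and (7),
$$\mathbb E[e^{\lambda\delta_{k+1}(x_{k+1})};A_{k+1}]+e^{\lambda r}\,\mathbb P(S_k)\le\mathbb E[e^{\lambda\delta_k(x_k)};A_k]+1+e^Q.$$
Summing gives $\sum_{k<N}\mathbb P(S_k)\le3Ne^{Q-\lambda r}$. With $\lambda=rd/64$ we conclude that
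$$\mathbb P(\delta_N(x_N)>r)\le5Ne^{-r^2d/128}\le5Ne^{-cd/N^2}. \tag{8}$$

**Comparison with the target.** In the stated ranges of $N$, (6) and (8) are at most $0.05$. By Lemma C.1, $\mu$ gives probability at least $0.95$ to the set $\{\delta_N\ge2r,\ \|x\|\ge\sqrt n\}$. This proves the TV bound.

The function $\|x\|(\delta_N(x)-r)$ is 4-Lipschitz. Under any coupling, with probability at least $0.9$ it is nonpositive at $x_N$ and at least $r\sqrt n$ at the target sample. Hence $W_1\ge0.9\,r\sqrt n/4$. $\blacksquare$

### A.3 Proof of Theorem 3.4 (Upper Bound of Mixing Time: Adjusted Case)

We analyze an ideal splitting scheme and then simulate it by rejection. The bias estimate follows the treatment of Heun's method by Chen et al. (2026a), with graded quadrature replacing their Poisson corrector. Rejection sampling from first-order information also appears in Chen et al. (2026b).

We use Theorem 2.8 of Paulin and Whalley (2026). After rescaling, it implies that a centered law $\nu$ on $\mathbb R^d$ with Poincaré constant $C_P$ satisfies
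$$W_2\big(\nu*\mathcal N(0,\sigma^2I),\,\mathcal N(0,\sigma^2I)\big)\le\frac{C_P\sqrt d}{2\sigma}. \tag{9}$$
Their absolute continuity hypothesis is removed by convolving $\nu$ with a Gaussian of vanishing variance.

Rescale so that $L=1$. For a sufficiently large $C_\kappa$, set
$$\Lambda=C_\kappa\log(2d/\epsilon),\qquad h=(\epsilon^2/d)^{1/3}\Lambda^{-2},\qquad q=\lceil2\log_2(1/h)\rceil.$$
Then $h\le m/4$ and $q\le\Lambda$.

**Quadrature.** Divide $[0,h]$ at the points $h(1-2^{-i})$, $i=1,\dots,q$, and use $q$-point Gauss–Legendre quadrature on each piece. This gives $J=q(q+1)$ nodes $t_1<\dots<t_J$ and weights $b_j>0$ with sum $h$. Put $t_{J+1}=h$.

On a piece of length $\ell$, Bruns' inequality (Szegő, 1975, Theorem 6.21.2) separates the nodes from each other and from the endpoints by $c\ell/q^2$. Thus
$$t_1\ge ch/q^2,\qquad b_j^2/(t_{j+1}-t_j)\le Cq^2h. \tag{10}$$

For $\lambda\ge0$, the function $e^{-\lambda s}$ is bounded by one on the complex disc $|s-3\ell/2|\le3\ell/2$. Its Taylor polynomial of degree $2q-1$ therefore has error at most $\frac32\,9^{-q}$ on $[\ell,2\ell]$. The last piece contributes at most its length to the quadrature error. Consequently
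$$\sup_{\lambda\ge0}\Big|\int_0^he^{-\lambda(h-t)}dt-\sum_jb_je^{-\lambda(h-t_j)}\Big|\le(3\cdot9^{-q}+2^{-q})h\le2h^3. \tag{11}$$

**The ideal scheme.** Put $\tau_j=t_j-\sum_{i<j}b_i$, so that $|\tau_j|\le h$. Let $B$ be a Brownian motion. One sweep from $X_0$ is
$$Y_1=X_0+\sqrt2B_{t_1},\qquad Z_j=Y_j-\tau_j\nabla f(Y_j),$$
$$Y_{j+1}=Y_j-b_j\nabla f(Z_j)+\sqrt2(B_{t_{j+1}}-B_{t_j}).$$
Let $S$ be the kernel taking $X_0$ to $Y_{J+1}$. The deterministic part of substep $j$ fixes the origin and has Lipschitz constant at most $1-b_jm+b_jh\le1-b_jm/2$. So $S$ contracts $W_2$ by $e^{-mh/2}$.

Let $X_t$ be the Langevin diffusion driven by $B$, with $X_0\sim\mu$. Write $\|\cdot\|_2$ for the $L^2$ norm. Let $\rho$ be the largest $L^2$ distance from $X_0$ among the $Y_j$, the $Z_j$ and the $X_t$ with $t\le h$. Since $\|\nabla f(X_0)\|_2\le\sqrt d$,
$$\rho\le\sqrt{2hd}+2h(\sqrt d+\rho),\qquad\text{so}\qquad\rho\le C\sqrt{hd}.$$
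Next,
$$Z_j-X_{t_j}=\int_0^{t_j}\nabla f(X_t)\,dt-\sum_{i<j}b_i\nabla f(Z_i)-\tau_j\nabla f(Y_j).$$
The coefficients sum to zero, so this has norm at most $3h\rho$. Define
$$E=\int_0^h\nabla f(X_t)\,dt-\sum_jb_j\nabla f(X_{t_j}).$$
Then
$$\|E\|_2\le Ch^{3/2}\sqrt d,\qquad\|Y_{J+1}-X_h-E\|_2\le Ch^{5/2}\sqrt d. \tag{12}$$

Given $X_h$, the reversed path is a Langevin diffusion started at $X_h$. The Langevin semigroup is self-adjoint on $L^2(\mu)$, so the spectral theorem and (11) give
$$\|\mathbb E[E\mid X_h]\|_2\le2h^3\sqrt d.$$

By convexity of $f$, a Cameron–Martin shift of norm one in the Brownian motion driving the reversed path moves that path by at most $\sqrt{2h}$. It therefore moves $E$ by at most $2h\sqrt{2h}$. The Gaussian Poincaré inequality shows that the conditional law of $E$ has $C_P\le8h^3$.

Apply (9) conditionally on $X_h$, with $\gamma=\mathcal N(0,2t_1I)$. Together with (10) and (12), this gives
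$$W_2(\mu S^2,\mu S)\le W_2\big((\mu S)*\gamma,\mu*\gamma\big)\le Cqh^{5/2}\sqrt d.$$
The first inequality holds because a sweep begins with convolution by $\gamma$ and is nonexpansive afterwards. By (12) we also have $W_2(\mu S,\mu)\le Ch^{3/2}\sqrt d$. Summing a geometric series,
$$\sup_kW_2(\mu S^k,\mu)\le C\kappa qh^{3/2}\sqrt d\le\epsilon/3.$$
After $\lceil2\Lambda/(mh)\rceil$ sweeps from the origin, the ideal scheme is therefore within $2\epsilon/3$ of $\mu$.

**Simulation by rejection.** The first noise injection of a sweep is already of the form (3). For substep $j$, use (5) with $b=b_j$, $\tau=\tau_j$ and $\sigma^2=2(t_{j+1}-t_j)$. Repeat until a proposal is accepted, for at most $\lceil6\Lambda\rceil$ attempts. If the accepted $\xi$ had law $\mathcal N(u,I)$, this would be exactly the ideal substep.

By contraction, every ideal iterate has second moment at most $C\kappa d$ and is a $C\sqrt\kappa$-Lipschitz function of the standardized Gaussian increments. Its norm is thus at most $R=\Lambda\sqrt d$, except with probability $e^{-\Lambda}$. At such a point, (10) gives
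$$\|u\|^2\le Cq^2h^3R^2\le1/(8\Lambda).$$

Each attempt succeeds with probability at least $1/(2e)>1/6$. The accepted noise has density proportional to $\min\{1,e^{1-\langle u,\xi\rangle}\}$ with respect to $\mathcal N(u,I)$. Its TV distance from that law is at most
$$\mathbb P_{\mathcal N(u,I)}(\langle u,\xi\rangle>1)\le e^{-1/(8\|u\|^2)}\le e^{-\Lambda}.$$

The total number of steps is $N\le C\kappa\Lambda^4/h$. The sampler and the ideal scheme can be coupled so that they agree after every substep, and lie in the ball of radius $R$, except with probability $3Ne^{-\Lambda}$.

Finish by projecting onto this ball, which is a step of the form (3). By Cauchy–Schwarz, the $W_2$ distance between the two outputs is at most $CR(Ne^{-\Lambda})^{1/4}\le\epsilon/3$. $\blacksquare$

## B Proof of Results in Section 4

### B.1 Proof of Theorem 4.1 (Non-Asymptotic Error Lower Bound: LMC)

Rescale so that $m=1/2$, and hence $h_k\in[0,1]$. Put $K=\kappa/5\ge1$. Let $d=2n+1$, adding an independent Gaussian coordinate if $d$ is even.

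**The target.** For $z\in\mathbb R$ and $v=(v_1,v_2)\in\mathbb R^n\times\mathbb R^n$, define
$$s=\sqrt{1+z^2+\|v\|^2},\qquad \varrho=z^2+(\|v_1\|^2-1)^2+(2\|v_2\|^2-1)^2,$$
$$\Pi(z,v)=z\,s\,\chi(100\varrho).$$
The Hessian of $\Pi$ is bounded by a universal constant, since $\Pi=zs$ outside a bounded set. Both $s$ and $\varrho$ increase with $|z|$, so
$$\partial_z\Pi\ge s\,\chi(100\varrho)\ge0. \tag{13}$$

Choose a small universal $\theta>0$, and then a universal $\beta>0$ that is small relative to $\theta$. Set
$$\varphi=z(1-\chi(\varrho)),\qquad\tilde v=(e^{2\beta\varphi}v_1,\ e^{-2\beta\varphi}v_2),$$
$$F(z,v)=\frac{z^2}2+\frac{\|v\|^2}{4K}+\Big(\frac12-\frac1{4K}\Big)\|\tilde v_1\|^2+\Big(1-\frac1{4K}\Big)\|\tilde v_2\|^2-\theta\,\Pi(z,\tilde v).$$
With $F_0=\frac12z^2+\frac12\|v_1\|^2+\|v_2\|^2$, we have
$$F=F_0-\theta\Pi+F_1, \tag{14}$$
where $F_1$ is supported in $\{\varrho\le1/2\}$ and has $\mathcal C^2$ norm at most $C\beta$. Thus $\frac12I\preccurlyeq\nabla^2F\preccurlyeq\frac52I$. The potential is
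$$f_2(x)=nF(z,v),\qquad x=\big(\sqrt n\,z,\ \sqrt{n/K}\,v\big).$$
It satisfies A1 with $m=1/2$ and $L=5K/2$. In these coordinates a gradient step reads
$$z^+=z-h\,\partial_zF,\qquad v^+=v-hK\nabla_vF.$$

**The statistic.** Let $D(v)=\|v_2\|^2-\|v_1\|^2$, and define
$$\Gamma(v)=\begin{cases}\max\{D(v),\,25(\|v\|-3)\},&\|v\|\le4,\\ 25(\|v\|-3),&\|v\|>4,\end{cases}\qquad G(z,v)=z+\frac\beta K\Gamma(v).$$
Near $\|v\|=4$ the maximum is attained by its second entry. The function $D$ is harmonic and the norm is convex, so $\Gamma$ is subharmonic. It is also 25-Lipschitz and equals $D$ on $\{\|v\|\le2\}$.

It follows that adding isotropic Gaussian noise to $x$ cannot decrease $\mathbb EG$. Also, $G$ is $2/\sqrt n$-Lipschitz as a function of $x$.

Consider the divergence-free vector field
$$V=\partial_z+\beta\nabla D\cdot\nabla_v.$$
On $\{\varrho<1/4\}$ we have $\varphi=z$, so $V\tilde v=0$. We also have $\Gamma=D$ there. Hence
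$$VF=G-\theta\,(\partial_z\Pi)(z,\tilde v)\le G\qquad\text{on }\{\varrho<1/4\}. \tag{15}$$

**One step.** We claim that, for every $(z,v)$ and every $h\in[0,1]$,
$$G(z^+,v^+)\ge(1-h)G(z,v)+c\min\{h,Kh^2\}. \tag{16}$$
Put $g=\nabla_vF$ and $t=hK$. The difference $G(z^+,v^+)-(1-h)G(z,v)$ equals
$$T=h(z-\partial_zF)+\frac\beta K\big[\Gamma(v-tg)-\Gamma(v)+h\Gamma(v)\big].$$

*Case 1: $\varrho>1/100$.* By (13) and (14), $z-\partial_zF\ge\theta s-C\beta$. Also $\|g\|\le Cs$ and $|\Gamma(v)|\le25s$. Therefore $T\ge hs(\theta-C\beta)\ge\theta h/2$.

*Case 2: $\varrho\le1/100$.* Here $\|v_1\|^2$ and $2\|v_2\|^2$ lie in $[0.9,1.1]$, and $g=(v_1,2v_2)+O(\theta)$. Thus
$$\|v\|\le1.3,\qquad D(v)\le0,\qquad1.5\le\|g\|\le2,\qquad D(g)\ge1/2.$$
By (15),
$$T\ge\frac\beta K\big[\Gamma(v-tg)-D(v)+t\langle\nabla D(v),g\rangle\big].$$

If $\|v-tg\|\le4$, then $\Gamma(v-tg)\ge D(v-tg)$. Since $D$ is a quadratic form, the bracket is at least $t^2D(g)$. This gives $T\ge\beta Kh^2/2$.

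If $\|v-tg\|>4$, then $\|v-tg\|-3\ge\max\{1,\,1.5t-4.3\}\ge t/4$. As $|\langle\nabla D(v),g\rangle|\le5.2$, the bracket is at least $25t/4-5.2t\ge t$. This gives $T\ge\beta h$, and (16) is proved.

**Summation.** Let
$$P_k=\prod_{k<j<N}(1-h_j),\qquad A=\prod_{j<N}(1-h_j),\qquad\omega_k=h_kP_k.$$
Then $\sum_{k<N}\omega_k=1-A$ and $0\le P_k\le1$. By (16) and subharmonicity,
$$\mathbb EG(x_N)\ge A\,\mathbb EG(x_0)+c\sum_{k<N}\omega_k\min\{1,K\omega_k\}.$$
If $A\le1/2$, the indices with $\omega_k\ge1/(4N)$ carry total weight at least $1/4$. If $A>1/2$, we keep only the first term. So whenever $\mathbb EG(x_0)\ge0$,
$$\mathbb EG(x_N)\ge c\min\{\mathbb EG(x_0),\ 1,\ K/N\}. \tag{17}$$
Lemma C.2 gives $|\mathbb E_\mu G|\le Ce^{-cn}$. The Lipschitz bound on $G$ then yields
$$W_1(\mathrm{Law}(x_N),\mu)\ge\frac{\sqrt n}2\big(\mathbb EG(x_N)-Ce^{-cn}\big). \tag{18}$$

**The two initializations.** By symmetry and strict convexity, the minimizer has $v=0$. On that axis $F=\frac12z^2-\theta z\sqrt{1+z^2}$, so the minimizer has $G=z\ge\theta$. Now (17) and (18) prove (i).

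For (ii), let $M$ be the median of $G$ under $\mu$. Since $\partial_z^2F\le5/2$, the conditional density of $z$ given $v$ is at most $\sqrt n$. The density of $G$ is therefore also at most $\sqrt n$. Let $\mu_0$ be $\mu$ conditioned on $\{G\ge M\}$. Then $\mu_0\le2\mu$, and
$$\mathbb E_{\mu_0}G-\mathbb E_\mu G=\mathbb E_\mu|G-M|\ge\frac1{4\sqrt n}.$$
Thus $\mathbb E_{\mu_0}G\ge1/(8\sqrt n)$ for large $n$, and (ii) follows from (17) and (18). $\blacksquare$

### B.2 Proof of Theorem 4.2 (Optimal Mixing Time: LMC)

The lower bounds follow from Theorem 4.1 and $W_2\ge W_1$, after decreasing $c$.

For the upper bound, run stages $j=0,1,\dots,J$. Stage $j$ consists of $\lceil2\kappa2^j\rceil$ steps of ordinary LMC with $h=2^{-j}/L$. Let $e_j\sqrt{d/m}$ be the $W_2$ error after stage $j$, so that $e_{-1}\le1$. Contraction towards $\mu_h$ and (2) give
$$e_j\le\tfrac17\,(e_{j-1}+6\cdot2^{-j})+6\cdot2^{-j}.$$
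By induction, $e_j\le12\cdot2^{-j}$. Take the least $J$ with $12\cdot2^{-J}\sqrt d\le\epsilon$. The number of steps is at most $6\kappa2^J\le144\,\kappa\sqrt d/\epsilon$. $\blacksquare$

## C Some Properties of the Two Targets

### C.1 The Tilted Target

**Lemma C.1.** For small $\theta$ and large $n$, the potential $f_1$ has the regularity stated in Theorem 3.3. For every $N\ge1$,
$$\mu\Big(\delta_N(x)\ge\frac{\theta^2}{80(N+1)},\ \|x\|\ge\sqrt n\Big)\ge1-Ce^{-cn/N^2}.$$

*Proof.* The function $\Psi$ vanishes unless $\|x\|\ge1/2$ and $\|w\|^2\ge\|x\|^2/8$. It is homogeneous of degree zero outside the unit ball. So it is smooth, and its Hessian is bounded independently of $n$. This gives the Hessian bounds and $\nabla f_1(0)=0$.

Since $\Psi$ depends only on $w_1$, $\|w\|^2$ and $\|y\|^2$, its Laplacian has the form $n\Psi_1+\Psi_2$, where $\Psi_1$ and $\Psi_2$ have universally bounded gradients. Hence
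$$\|\nabla\Delta f_1(x)\|\le C\sqrt n\,\mathbf 1\{\|x\|\ge\sqrt n/2\}\le C\|x\|.$$

Define
$$\nu\propto\exp\big(-\tfrac12\|x\|^2+\theta n\,w_1/\|w\|\big),\qquad\Omega=\big\{\|y\|^2,\|w\|^2\in[3n/4,5n/4]\big\}.$$
The laws $\mu$ and $\nu$ agree when conditioned on $\Omega$. Both have density at most $e^{2\theta n}$ with respect to the standard Gaussian. The latter gives $\Omega^c$ mass at most $4e^{-c_0n}$, with $c_0$ independent of $\theta$. For $\theta\le c_0/4$ we get $\mathrm{TV}(\mu,\nu)\le Ce^{-cn}$.

Under $\nu$, the squared norms $\|y\|^2$ and $\|w\|^2$ are independent chi-squared variables with $n$ degrees of freedom. The ratio $t=w_1/\|w\|$ has density proportional to $e^{\theta nt}(1-t^2)^{(n-3)/2}$. This function has integral at most $2e^{\theta^2n/4}$ over $[-1,\theta/4]$. For small $\theta$ and large $n$, it has integral at least $e^{\theta^2n/3}$ over $[\theta,\theta+1/n]$. Thus $t\ge\theta/4$ except with probability $Ce^{-cn}$.

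By Bernstein's inequality,
$$\|w\|^2-\|y\|^2\le\frac{\theta^2n}{64(N+1)}$$
except with probability $Ce^{-cn/N^2}$. On these two events and $\Omega$, we have $w_1^2\ge3\theta^2n/64$ and $n\le\|x\|^2\le5n/2$. Hence $H_N\le-\theta^2n/(32(N+1))$, and the claim follows. $\blacksquare$

### C.2 The Funnel Target

**Lemma C.2.** For $f_2$, we have $|\mathbb E_\mu G|\le Ce^{-cn}$, uniformly in $K\ge1$.

*Proof.* Under $\mu$, the pair $(z,v)$ has density proportional to $e^{-nF}$. Since $V$ is divergence-free, integration by parts gives $\mathbb E_\mu VF=0$.

Let $U=\{\varrho\le1/1600\}$. For small $\beta$, on $U$ we have $\varrho(z,\tilde v)<1/400$, so $\Pi$ vanishes near $(z,\tilde v)$. By (15), $VF=G$ on $U$. Everywhere, $|VF|+|G|\le Cs^2$. Therefore
$$|\mathbb E_\mu G|\le C\,\mathbb E_\mu[s^2;U^c].$$

Let $\gamma\propto e^{-nF_0}$. This is a Gaussian law with $\mathbb Ez^2=1/n$, $\mathbb E\|v_1\|^2=1$ and $\mathbb E\|v_2\|^2=1/2$. Chi-squared tail bounds give $\gamma(U^c)\le Ce^{-c_0n}$, with $c_0$ independent of $\theta$ and $\beta$. Also $\mathbb E_\gamma e^{ans^2}\le e^{Can}$ for $0\le a\le1/4$.

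By (14), $|F-F_0|\le C\theta s^2$. Jensen's inequality bounds the normalizing constant $\mathbb E_\gamma e^{-n(F-F_0)}$ below by $e^{-C\theta n}$. Hölder's inequality now gives
$$\mathbb E_\mu[s^2;U^c]\le e^{C\theta n}\,(\mathbb E_\gamma s^6)^{1/3}\,\big(\mathbb E_\gamma e^{C\theta ns^2}\big)^{1/3}\,\gamma(U^c)^{1/3}\le Ce^{(C\theta-c_0/3)n}.$$
Taking $\theta$ small completes the proof. $\blacksquare$
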